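# Optimal approximation of common fixed points for two classes of amenable semigroups of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study how nearly a common fixed point of a finitely generated semigroup of nonexpansive mappings can be found with $n$ evaluations of its generators. For every cancellative semigroup of polynomial growth, commutative or not, we construct a randomized averaging scheme whose expected residual is $O(1/n)$ for bounded orbits in every $q$-uniformly convex Banach space. If the semigroup is infinite, this order is optimal in Hilbert space. Amenability alone does not give this rate. For the amenable semigroup generated by a finitely generated nilpotent group and one automorphism, we prove that the optimal rate in Hilbert space is exactly $1/n$ or exactly $(n\log n)^{-1/2}$, according to the spectrum of the automorphism. We apply these results to the shrinking projection method in Hilbert spaces, to approximate fixed points on unbounded sets, and to polycyclic groups.

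**KEYWORDS:** Nonexpansive mapping; Amenable semigroup; Polynomial growth; Shrinking projection method; Rate of convergence.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$. Let $S$ be a semigroup with identity, generated by a finite set $A$, and let $S_r$ be the set of products of at most $r$ generators. A *nonexpansive representation* of $S$ on $C$ is a family of mappings $T_s:C\to C$ such that
$$T_1=I,\qquad T_{st}=T_sT_t,\qquad \|T_sx-T_sy\|\le\|x-y\|.$$
Its set of common fixed points is denoted by $F$. The *residual* of $y\in C$ is
$$\operatorname{res}(y)=\max_{a\in A}\|T_ay-y\|.$$
The semigroup is *amenable* if $\ell^\infty(S)$ has a left invariant mean and a right invariant mean. It has *polynomial growth* if $|S_r|$ is bounded by a polynomial in $r$.

In 2008, Takahashi, Takeuchi and Kubota [21] introduced the shrinking projection method. For a closed convex set $C$ in a Hilbert space, one form of it is
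$$C_1=C,\qquad x_k=P_{C_k}x_0,\qquad C_{k+1}=\{z\in C_k:\|z-T_ax_k\|\le\|z-x_k\|\ \ \forall a\in A\}.\tag{1}$$
If $F\ne\emptyset$, then $x_k\to P_Fx_0$. Moreover, $\operatorname{res}(x_k)\le2\|x_{k+1}-x_k\|$ and $\sum_{k\ge1}\|x_{k+1}-x_k\|^2\le\operatorname{dist}(x_0,F)^2$. Thus, for every semigroup, the best residual after $n$ evaluations is $O(n^{-1/2})$. Plubtieng and Thammathiwat [18] proved a strong convergence theorem of this type for countable families of relatively nonexpansive mappings in Banach spaces. In their Remark 3.3 they proposed to study families which form an abelian or amenable semigroup.

Earlier methods for such semigroups use means over orbits. Atsushiba and Takahashi [1] used double Cesàro means for two commuting mappings. Lau, Miyake and Takahashi [11] proved strong convergence, on compact convex subsets of smooth and strictly convex spaces, of
$$x_{k+1}=\alpha_kx+(1-\alpha_k)T_{\mu_k}x_k,$$
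where $\{\mu_k\}$ is a strongly left regular sequence of means. These theorems do not tell us whether the algebraic structure saves any evaluations.

For a single mapping the answer is known. Halpern's iteration has residual $O(1/n)$, by Sabach and Shtern [19] and Lieder [12], and this order is optimal, by Diakonikolas [7] and Park and Ryu [16]. For groups of affine isometries, de Cornulier, Tessera and Valette [6] obtained almost fixed points by averaging over Følner sets of controlled radius. That argument uses affinity, and it evaluates the action on the whole Følner set.

Motivated by the remark in [18], we determine the optimal rate for two classes of amenable semigroups of nonexpansive mappings.

* If $S$ is cancellative and of polynomial growth, there is a randomized scheme with expected residual $O(1/n)$ for bounded orbits in every $q$-uniformly convex space (Theorem 3.1). This covers all finitely generated subsemigroups of virtually nilpotent groups.
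* If $S=\mathbb Z^k\rtimes_M\mathbb N$ and $M\in GL_k(\mathbb Z)$ has an eigenvalue off the unit circle, then $S$ is cancellative and amenable, but its optimal rate in Hilbert space is $(n\log n)^{-1/2}$ (Theorem 3.3, where $\mathbb Z^k$ may be any finitely generated nilpotent group).

So the bound $n^{-1/2}$ for (1) can be improved quadratically in the first case, and by exactly $\sqrt{\log n}$ in the second. We do not know of earlier optimal rates for nonlinear representations of noncommutative amenable semigroups. Our results concern nonexpansive mappings, and we make no claim for general relatively nonexpansive ones.

Section 2 contains the definitions and lemmas. The two main theorems are proved in Section 3. Section 4 gives the applications.

## 2. Preliminaries

The *modulus of convexity* of $E$ is
$$\delta(\epsilon)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\}.$$
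For $2\le q<\infty$, the space is *$q$-uniformly convex* if $\delta(\epsilon)\ge c_E\epsilon^q$ for some $c_E>0$. The letter $\kappa$ denotes a constant depending only on $E$, and $\mathbb E$ denotes expectation. The letter $c$ denotes positive constants depending only on the algebraic data; its value may change from line to line.

**Lemma 2.1.** [4] *Let $E$ be $q$-uniformly convex, let $U:C\to C$ be nonexpansive, and let $y,y'\in C$ with $\|y-y'\|\le\omega$. Then*
$$\Big\|U\frac{y+y'}2-\frac{Uy+Uy'}2\Big\|\le\kappa\,\omega^{1-1/q}\big(\|y-y'\|-\|Uy-Uy'\|\big)^{1/q}.$$

*Proof.* Let $\xi$ be the left side, $b=\|y-y'\|>0$ and $m=(y+y')/2$. The vectors $Uy-Um$ and $Um-Uy'$ have norm at most $b/2$, and their distance is $2\xi$. Hence $\|Uy-Uy'\|\le b(1-c_E(4\xi/b)^q)$. □

A uniformly convex space has Rademacher type greater than one, which gives the following estimate.

**Lemma 2.2.** [17] *If $E$ is uniformly convex, there is $\rho>0$ with the following property. If $Z_1,\dots,Z_m$ are independent copies of a random vector $Z$ whose range is finite and has diameter at most $\omega$, then $\mathbb E\|\frac1m\sum_i Z_i-\mathbb EZ\|\le\kappa\omega m^{-\rho}$.*

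**Lemma 2.3.** [7, 12] *Let $T$ be a nonexpansive mapping of a Hilbert space. Put $y_0=x$ and $y_j=\frac1{j+1}x+\frac j{j+1}Ty_{j-1}$. Then $\|Ty_j-y_j\|\le\frac2j\|x-y_j\|$ for $j\ge1$.*

*Proof.* Put $g_j=y_j-Ty_j$ and $p_j=\langle g_j,x-y_j\rangle-\frac j2\|g_j\|^2$. We have
$$y_{j+1}-y_j=\frac{x-y_{j+1}}{j+1}-g_j=\frac{x-y_j-(j+1)g_j}{j+2}.$$
Substituting in $\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle\ge\frac12\|g_{j+1}-g_j\|^2$ gives $p_{j+1}/(j+1)\ge p_j/(j+2)$. Since $p_0=0$, we get $p_j\ge0$ for all $j$. □

The next lemma produces a point at which many nonlinear mappings behave as if they were affine. The combination of approximate affinity with random sampling goes back to Bruck [5]. Here we add nested random waiting times.

Let $V:C\to C$ be nonexpansive. We call $U$ a *factor* of $V$ if $V=U'U$ with $U,U':C\to C$ nonexpansive. Let $Z$ be a random point of $C$ whose range is finite and has diameter at most $\omega$. Fix $j\ge1$ and put $m=2^j$. Draw, all independently, copies $Z_1,\dots,Z_m$ of $Z$ and numbers $l_1,\dots,l_j$ uniform in $\{0,\dots,m-1\}$.

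Start from the list $Z_1,\dots,Z_m$. In round $i=1,\dots,j$, put $V_i=V^{m^{j-i}}$, apply $V_i^{l_i}$ to every entry, split the list into consecutive pairs, and replace each pair by its midpoint. Let $y$ be the one remaining entry, and put $l=\sum_il_im^{j-i}<m^j$. At most $m^{j+1}$ evaluations of $V$ are used.

**Lemma 2.4.** *Let $E$ be $q$-uniformly convex. Let $b(U)$ be the expectation of $UV^lZ$ with $l$ held fixed. Then*
$$\mathbb E\sup_U\|Uy-b(U)\|\le\eta(j)\,\omega,\qquad \eta(j)=3\kappa\big(j2^{-j/q}+2^{-\rho j}\big),$$
*where the supremum is over all factors of $V$.*

*Proof.* Every list has diameter at most $\omega$. Consider the pairs $(p,p')$ of the list entering round $i$, and let $\psi(k)$ be the mean of $\|V_i^kp-V_i^kp'\|$ over them. The function $\psi$ is nonincreasing with values in $[0,\omega]$, and it is independent of $l_i$. So $d_i=\psi(l_i)-\psi(l_i+1)$ satisfies $\mathbb Ed_i\le\omega/m$.

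For $0\le i\le j$, put $n_i=\sum_{i'>i}l_{i'}m^{j-i'}\le m^{j-i}-1$. Let $U$ be a factor of $V$. For $i\geq1$, the mapping $UV^{n_i}$ is a factor of $V_i$, so it shortens no distance more than $V_i$ does. Let $M_i$ be the mean of $UV^{n_i}$ over the list after $i$ rounds. Lemma 2.1 and concavity give $\|M_i-M_{i-1}\|\le\kappa\omega^{1-1/q}d_i^{1/q}$. Therefore
$$\Big\|Uy-\frac1m\sum_iUV^lZ_i\Big\|\le\xi:=\kappa\omega^{1-1/q}\sum_id_i^{1/q},\qquad \mathbb E\xi\le\kappa j\omega m^{-1/q}.$$

Let $\mathbb E'$ be the expectation with $l_1,\dots,l_j$ held fixed, and put $\Delta=\mathbb E'\xi+\kappa\omega m^{-\rho}$. By Lemma 2.2, $\mathbb E'\|Uy-b(U)\|\le\Delta$ for each factor $U$, including $U=I$. Since $b(I)\in C$,
$$\|Ub(I)-b(U)\|\le\mathbb E'\|b(I)-y\|+\mathbb E'\|Uy-b(U)\|\le2\Delta.$$
Thus $\sup_U\|Uy-b(U)\|\le\|y-b(I)\|+2\Delta$. The expectation of the right side is at most $3\mathbb E\Delta$. □

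We turn to the algebraic tools. Word length in a finitely generated group, with inverses allowed, is denoted by $|g|$.

**Lemma 2.5.** [9] *A finitely generated cancellative semigroup $S$ of polynomial growth has a group of left fractions $G=S^{-1}S$, and $G$ is virtually nilpotent.*

Let $G$ be an infinite finitely generated virtually nilpotent group. By Mal'cev's theory [20], $G$ is a cocompact lattice in a group $\widetilde G=N\rtimes\Theta$ with $GN=\widetilde G$, where $N$ is a simply connected nilpotent Lie group and $\Theta$ is finite. Moreover, $G$ has a normal subgroup $H\subset N$ of finite index which is normalized by $\Theta$.

To obtain this form, take a torsion-free nilpotent normal subgroup $H_1$ of finite index, and enlarge it to its rational Mal'cev completion. The resulting extension by $\Theta=G/H_1$ splits, since its kernel is nilpotent and uniquely divisible. The group $\langle G,\Theta\rangle$ is finitely generated, so it contains $H_1$ with finite index. Let $H$ be the normal core of $H_1$ in it, and let $N$ be the real completion.

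Let $d$ be the nilpotency class of $N$. Write its Lie algebra as $\mathfrak v_1\oplus\dots\oplus\mathfrak v_d$, where $\mathfrak v_j\oplus\dots\oplus\mathfrak v_d$ is the $j$th term of the lower central series. We choose the subspaces $\mathfrak v_j$, and Euclidean norms on them, to be $\Theta$-invariant. The components of $X$ are denoted by $X_j$.

**Lemma 2.6.** [2, 10]; see also [3, 8].

1. *For $g=e^X\theta\in G$ we have $1+|g|\asymp1+\max_j|X_j|^{1/j}$.*
2. *The ball $G_r=\{g:|g|\le r\}$ satisfies $|G_r|\asymp r^D$ for some integer $D$ and all $r\geq1$.*
3. *In a finitely generated nilpotent group of class $d$, an element of word length at most $r$ in the $d$th term of the lower central series has word length at most $cr^d$ in that subgroup.*

For a fixed integer $n\ge1$, define a gauge on the Lie algebra and on $\widetilde G$ by
$$\nu(X)=\sum_jn^{1-j}|X_j|,\qquad \nu(e^X\theta)=\nu(X),$$
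and put $B(h)=\{g\in G:\nu(g)\le h\}$. Unlike word length, this gauge on $N$ is almost unchanged under conjugation by words much shorter than $n$.

**Lemma 2.7.** *There are $\epsilon,c>0$, independent of $n$, such that the following hold.*

1. *$\nu(g^{-1})=\nu(g)$. If $\nu(g),\nu(g')\le2\epsilon n$, then $\nu(gg')$ and $\nu(g'g)$ are at most $\nu(g)+2\nu(g')$.*
2. *Let $\nu(u)\le n$. If $g\in N$, or if $u\in N$ commutes with $\Theta$, then $\nu(u^{-1}gu)\le(1+c\nu(u)/n)\,\nu(g)$.*
3. *If $1\le h\le\epsilon n$ and $g\in G$, then $|gB(h)\,\triangle\,B(h)|\le c\,\frac{1+\nu(g)}h\,|B(h)|$.*
4. *If $g\in G_n$, then $\nu(g)\le c(1+|g|)$. If $g\in B(h)$ and $1\le h\le n$, then $|g|\le cn(h/n)^{1/d}$.*

*Proof.* The gauge is $\Theta$-invariant and $\nu([X,Y])\le c\,\nu(X)\nu(Y)/n$. By the Campbell–Hausdorff formula,
$$\nu(gg')\le\nu(g)+\nu(g')+c\,\nu(g)\nu(g')/n\qquad\text{if }\nu(g),\nu(g')\le n.$$
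This gives part 1. For $u=e^Y\theta$ we have $\operatorname{Ad}(u^{-1})=\theta^{-1}e^{-\operatorname{ad}Y}$, which gives part 2. Part 4 follows from Lemma 2.6(1).

For part 3, take a relatively compact Borel set $P$ whose translates $gP$, $g\in G$, partition $\widetilde G$. There is $c_0\ge1$ with $\nu\le c_0$ on $P$ for all $n$. We may assume $c_0+\nu(g)\le h/4$, since otherwise the claim is trivial. For $h\le h'\le3h/2$, part 1 gives
$$\{\nu\le h'-2c_0\}\subset B(h')P\subset\{\nu\le h'+2c_0\}.$$
The Haar measure of $\{\nu\le h'\}$ is proportional to $(h')^{\dim N}$. Since $gB(h)\subset B(h+2\nu(g))$,
$$\frac{|gB(h)\setminus B(h)|}{|B(h)|}\le\Big(\frac{h+2\nu(g)+2c_0}{h-2c_0}\Big)^{\dim N}-1,$$
and part 3 follows. □

The mappings $T_s$ need not be invertible. The next lemma provides a substitute for inverses at linear cost. Its last step imitates the semigroup laws of nilpotent groups [15].

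**Lemma 2.8.** *Let $S$ and $G=S^{-1}S$ be as in Lemma 2.5, with $G$ infinite. For each $r\ge1$ there is $w(r)\in S\cap H$ which commutes with $\Theta$ and satisfies $w(r)G_r\subset S_{cr}$.*

*Proof.* (a) Let $\Gamma$ be a nilpotent group with a finite generating set, and let $P$ be the monoid generated by that set. We show by induction on the class $d$ that there is $w$ with $wg\in P_{cr}$ whenever $|g|\le r$. This is clear for the trivial group.

The last nontrivial term $\Gamma'$ of the lower central series is central. It is generated by the commutators $\zeta=[a_1,\dots,a_d]$ of generators, and such commutators are multiplicative in each variable. Apply Lemma 2.5 to the positive words in the free nilpotent group of class $d$. It shows that $[X_1,\dots,X_d]=Q^{-1}Q'$ there, for two fixed positive words $Q,Q'$. Substitute $X_i=a_i^{2^{j_i}}$, where $\sum j_i=j$ and $j_i\le1+j/d$. We obtain $u_j$ such that both $u_j$ and $u_j\zeta^{2^j}$ lie in $P_{c2^{j/d}}$.

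Choose one of these two elements for each $0\le j\le J$, and multiply. The products are the elements $u_0\cdots u_J\zeta^k$ with $0\le k<2^{J+1}$, and they lie in $P_{c2^{J/d}}$. Hence $v_\zeta=u_0\cdots u_J\zeta^{2^J}$ satisfies
$$v_\zeta\zeta^k\in P_{c2^{J/d}}\qquad(|k|<2^J).$$

By induction applied to $\Gamma/\Gamma'$, there is $w'\in P_{cr}$ such that, for $|g|\le r$, we have $w'g=pz$ with $p\in P_{cr}$ and $z\in\Gamma'$. Then $|z|\le cr$. By Lemma 2.6(3), $z=\prod\zeta^{k_\zeta}$ with $|k_\zeta|\le cr^d$. Take $2^J\asymp r^d$ large enough and put $v=\prod v_\zeta$. Then $vw'g=(vz)p\in P_{cr}$.

(b) Let $k=[G:H]$. Each element $s^{-1}s'$ of $H$ equals $(s^k)^{-1}(s^{k-1}s')$, a quotient of elements of $S\cap H$. So a finite subset of $S\cap H$ generates $H$. Also $S$ maps onto the finite group $G/H$. Thus each $g\in G_r$ is $\gamma s$, where $s$ is in a fixed finite subset of $S$ and $\gamma\in H$ has length at most $cr$ in $H$. By (a), there is $w_0\in S\cap H$ with $w_0G_r\subset S_{cr}$.

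(c) For $\theta\in\Theta$, write $\theta=s_\theta e^Y$ with $s_\theta\in S$. Then
$$\theta w_0\theta^{-1}=s_\theta\,w_0\,\gamma s_\theta^{-1},\qquad \gamma=w_0^{-1}e^Yw_0e^{-Y}.$$
The left side belongs to $H$, so $\gamma\in G$. Apply Lemma 2.7 with $n$ a large constant multiple of $\lceil r\rceil$. For large $r$ it gives $\nu(\gamma)\le c$, and hence $|\gamma|\le cr^{1-1/d}$. So $|\gamma s_\theta^{-1}|\le r$ for $r\ge r_0$, and then all $\Theta$-conjugates of $w_0$ lie in $S_{cr}$.

Define $w_{i+1}=\prod_{\theta}\theta w_i\theta^{-1}$, with the factor $\theta=1$ on the right. Let $N=N_1\supset N_2\supset\cdots$ be the lower central series. If the conjugates of $w_i$ agree modulo $N_{i+1}$, then they commute modulo $N_{i+2}$. Conjugation by $\Theta$ permutes them, so $w_{i+1}$ is fixed by $\Theta$ modulo $N_{i+2}$. By induction, $w_d$ commutes with $\Theta$. It is a product of $|\Theta|^d$ conjugates of $w_0$, the last being $w_0$. Put $w(r)=w_d$ for $r\ge r_0$, and $w(r)=w(r_0)$ otherwise. □

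Finally, we say what an optimal rate means. A *deterministic method* makes at most $n$ queries $(a,x)\in A\times\ell^2$, each depending arbitrarily on the earlier answers $T_ax$, and then outputs a point $y$. A *method* is a probability distribution on finitely many deterministic methods. Only the queries are counted. Define
$$\varepsilon_S(n)=\inf_{\text{methods}}\ \sup_T\ \mathbb E\operatorname{res}(y),$$
where $T$ ranges over the nonexpansive representations of $S$ on $\ell^2$ that have a common fixed point of norm at most $1$. Our lower bounds use a version of Nemirovski's resisting oracle [13].

**Lemma 2.9.** *Let $\pi$ be a representation of $S$ by linear contractions on a separable real Hilbert space $\mathcal H$, and let $\|f\|\le1$. Then*
$$\varepsilon_S(n)\ge\inf\Big\{\max_{a\in A}\|\pi(a)\xi-\xi\|:\ \xi\in\operatorname{aff}\{\pi(s)f:s\in S_n\}\Big\}.$$

*Proof.* For a linear isometry $U:\mathcal H\to\ell^2$, the formula
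$$T_sx=x+U(\pi(s)-I)(f+U^*x)$$
defines a nonexpansive representation fixing $-Uf$. Put $\mathcal V_k=\operatorname{span}\{\pi(s)f-f:s\in S_k\}$. Then $\mathcal V_0=0$ and $(\pi(a)-I)(f+\mathcal V_{k-1})\subset\mathcal V_k$.

Given finitely many deterministic methods, we construct $U$ in stages, regarding the outputs as queries number $n+1$. Suppose that $U$ is defined on $\mathcal V_{k-1}$ and that the first $k-1$ answers are determined. Then the $k$th queries of all the methods are determined. We require that $U(\mathcal V_{k-1}^\perp)$ be orthogonal to these points. For each of them, $U^*x$ is then determined and lies in $\mathcal V_{k-1}$. Extend $U$ to $\mathcal V_k$, or to $\mathcal H$ if $k=n+1$, subject to the finitely many requirements made so far. This determines the $k$th answers.

For each output $y$, the vector $\xi=f+U^*y$ lies in $f+\mathcal V_n$, and $\|T_ay-y\|=\|\pi(a)\xi-\xi\|$. □

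## 3. Main results

In this section, we prove the two rate theorems. An *averaging scheme* is a finite list of instructions which starts from a point $x$. Each instruction either applies some $T_a$, $a\in A$, to an earlier point or takes the midpoint of two earlier points. The *cost* is the number of instructions of the first kind. In any nonexpansive representation, the last point is a nonexpansive function of $x$ which fixes every point of $F$.

**Theorem 3.1.** *Let $S$ be a cancellative semigroup of polynomial growth with a finite generating set $A$. For each $n\ge1$ there is a random averaging scheme $W_n$ of cost at most $n$, with a finitely supported law depending only on $S$, $A$ and $n$, which has the following property. For every $q$-uniformly convex Banach space $E$ there is a constant $M=M(S,A,E)$ such that*
$$\mathbb E\operatorname{res}(W_nx)\le\frac Mn\,D_n(x),\qquad D_n(x)=\operatorname{diam}\{T_sx:s\in S_n\},\tag{2}$$
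*for every $n$, every nonexpansive representation of $S$ on a convex set $C\subset E$, and every $x\in C$. If $F\ne\emptyset$, the right side is at most $2M\operatorname{dist}(x,F)/n$.*

*Proof.* A finite $S$ may be replaced by $S\times\mathbb N$, with the second factor acting trivially. So we assume that $G=S^{-1}S$ is infinite, and we use the gauge $\nu$ belonging to $n$. The scheme smooths the orbit map at finer and finer scales, and we show that its Lipschitz constant stays bounded in expectation.

***Step 1.*** Construction and cost of the scheme.

Put
$$h_k=8^{-k}n,\qquad j_k=\lceil k^{1/3}\rceil,\qquad \beta_k=2^{j_k(j_k+1)}8^{-k/d},\qquad \eta_k=\eta(j_k).$$
Then $\sum\beta_k<\infty$ and $\sum\eta_k<\infty$. Let $k_0$ and $h_*$ be large constants depending only on $S$ and $A$. The constants $c$ below do not depend on them. If $h_{k_0}<h_*$, then $n$ is bounded and $W_n=I$ satisfies (2). Otherwise let $K$ be the last index with $h_K\ge h_*$, and consider $k_0\le k\le K$.

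Let $\Omega_k=B(4h_k)$. By Lemma 2.7(4), $\Omega_k\subset G_{r_k}$ with $r_k=cn8^{-k/d}$. Put $w_k=w(r_k)$, so that
$$w_k\Omega_k\subset S_{cr_k}.\tag{3}$$
For $k<K$, put $z_k=w(cr_k)$ with the constant of (3). For $g\in\Omega_{k+1}$ we have $z_k(w_{k+1}g)^{-1}\in S$. Hence
$$T_{w_{k+1}g}\text{ is a factor of }T_{z_k}\qquad(g\in\Omega_{k+1}).\tag{4}$$

Start with $x_{k_0}=x$. Given $x_k$, define
$$f_k(g)=T_{w_kg}x_k\qquad(g\in\Omega_k).$$
Let $x_{k+1}$ be the output of the procedure of Lemma 2.4, run with fresh random choices, $j=j_k$, $V=T_{z_k}$ and $Z=f_k(s)$, where $s$ is uniform in $B(h_k)$. Finally, put $W_nx=f_K(1)$.

The random choices do not depend on $E$, $T$ or $x$. Stage $k$ costs at most $c\,2^{j_k(j_k+1)}r_k\le c\beta_kn$. So the total cost is at most $n$ if $k_0$ is large.

***Step 2.*** Comparison of $f_k$ with an averaged map $\Phi_k$.

Fix $k<K$ and write $B=B(h_k)$. Let $l$ be the waiting time drawn at stage $k$. Put
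$$u=z_k^lw_k,\qquad \tilde g=u^{-1}gu,\qquad Q=T_{w_{k+1}z_k^l}.$$
The element $u\in N$ commutes with $\Theta$, and $\nu(u)\le c\beta_kn$ by Lemma 2.7(4). If $k_0$ is large, Lemma 2.7(2) gives
$$\nu(\tilde g)\le(1+c\beta_k)\nu(g)\le2\nu(g)\qquad(g\in G).\tag{5}$$
Let $g\in\Omega_{k+1}$ and $s\in B$. Then $\nu(\tilde g)\le h_k$, so $\tilde gs\in\Omega_k$. Moreover,
$$(w_{k+1}g)\,z_k^l\,(w_ks)=(w_{k+1}z_k^l)(w_k\tilde gs),$$
and every displayed factor belongs to $S$. We may therefore define $\Phi_{k+1}:\Omega_{k+1}\to C$ by
$$\Phi_{k+1}(g)=\frac1{|B|}\sum_{s\in B}T_{w_{k+1}g}T_{z_k}^lf_k(s)=\frac1{|B|}\sum_{s\in B}Qf_k(\tilde gs).\tag{6}$$
Let $\Phi_{k_0}$ be the constant $f_{k_0}(1)$. These maps are used only in the analysis. Put
$$e_k=\max_{\Omega_k}\|f_k-\Phi_k\|,\qquad \omega_k=\operatorname{diam}f_k(\Omega_k).$$
By (4) and Lemma 2.4, applied conditionally on the earlier stages,
$$\mathbb Ee_{k+1}\le\eta_k\,\mathbb E\omega_k.\tag{7}$$

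***Step 3.*** Estimate of the Lipschitz constant of $\Phi_k$.

Let $L_k$ be the least nonnegative number such that
$$\|\Phi_k(g\sigma)-\Phi_k(g)\|\le L_k(1+\nu(\sigma))\qquad(g,g\sigma\in\Omega_k,\ \sigma\in N).$$
Thus $L_{k_0}=0$. Write $Qf_k=Q\Phi_k+R$. Since $Q$ is nonexpansive, $\|R\|\le e_k$ on $\Omega_k$. Let $g,g\sigma\in\Omega_{k+1}$ with $\sigma\in N$. We estimate the contributions of these two terms to $\Phi_{k+1}(g\sigma)-\Phi_{k+1}(g)$ in (6).

For $s\in B$ we have $\tilde g\tilde\sigma s=\tilde gs\cdot s^{-1}\tilde\sigma s$. The last factor lies in $N$. Since $\nu(s)\le\beta_kn$, Lemma 2.7(2) and (5) show that its gauge is at most $(1+c\beta_k)\nu(\sigma)$. So $Q\Phi_k$ contributes at most $(1+c\beta_k)L_k(1+\nu(\sigma))$.

The contribution of $R$ is the difference of its means over $\tilde g\tilde\sigma B$ and $\tilde gB$. By Lemma 2.7(3), its norm is at most
$$e_k\frac{|\tilde\sigma B\,\triangle\,B|}{|B|}\le\frac{c\,e_k}{h_k}(1+\nu(\sigma)).$$
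Consequently
$$L_{k+1}\le(1+c\beta_k)L_k+c\,e_k/h_k.\tag{8}$$

***Step 4.*** Estimate of the diameter $\omega_k$.

Fix representatives $g_\theta\in G$ for the cosets of $G\cap N$. Their gauges are at most $c\le h_*$. Each $g\in\Omega_{k+1}$ is $g_\theta\sigma$ with $\sigma\in N$ and $\nu(\sigma)\le6h_{k+1}$. Hence
$$\|\Phi_{k+1}(g)-\Phi_{k+1}(g_\theta)\|\le7h_{k+1}L_{k+1}.$$
The range of $Qf_k$ has diameter at most $\omega_k$. By (5), (6) and Lemma 2.7(3), if $h_*$ is large,
$$\|\Phi_{k+1}(g_\theta)-\Phi_{k+1}(1)\|\le\omega_k\frac{|\tilde g_\theta B\,\triangle\,B|}{|B|}\le\frac{c\,\omega_k}{h_k}\le\frac{\omega_k}{32}.$$
It follows that
$$\omega_{k+1}\le14h_{k+1}L_{k+1}+\tfrac1{16}\omega_k+2e_{k+1}.\tag{9}$$

***Step 5.*** Solution of the recursion.

Put $b_k=\mathbb E\omega_k/h_k$ and $\Sigma_k=b_{k_0}+\sum_{k_0\le i<k}\eta_ib_i$. We have $e_{k_0}\le\omega_{k_0}$, and (7) gives $\mathbb Ee_{k+1}/h_{k+1}\le8\eta_kb_k$. Since $\prod(1+c\beta_k)<\infty$, (8) yields $\mathbb EL_{k+1}\le c\Sigma_k$. Dividing (9) by $h_{k+1}=h_k/8$, we obtain a constant $c_1\ge1$ such that
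$$b_{k+1}\le\tfrac12b_k+c_1\Sigma_{k+1}.$$
By induction, $b_k\le2c_1\Sigma_k$. Therefore $\Sigma_{k+1}\le(1+2c_1\eta_k)\Sigma_k$, and
$$b_K\le2c_1\prod_k(1+2c_1\eta_k)\cdot b_{k_0}.\tag{10}$$

***Step 6.*** Proof of (2).

For large $k_0$, (3) gives $\omega_{k_0}\le D_n(x)$, so $b_{k_0}\le8^{k_0}D_n(x)/n$. Let $a\in A$. As in (5), $\nu(w_K^{-1}aw_K)\le2\nu(a)\le4h_K$ if $h_*$ is large. Hence
$$T_aW_nx=f_K(w_K^{-1}aw_K),\qquad W_nx=f_K(1),$$
and $\operatorname{res}(W_nx)\le\omega_K$. Since $h_K<8h_*$, (2) follows from (10). Finally, $D_n(x)\le2\|x-p\|$ for every $p\in F$. □

The order in Theorem 3.1 cannot be improved.

**Corollary 3.2.** *If $S$ is an infinite finitely generated cancellative semigroup of polynomial growth, then $\varepsilon_S(n)\asymp1/n$.*

*Proof.* The upper bound is Theorem 3.1 with $x=0$. For the lower bound, apply Lemma 2.9 to the left regular representation on $\ell^2(G)$, with $f=|G_{2n}|^{-1/2}\mathbf 1_{G_{2n}}$. Every admissible $\xi$ equals $|G_{2n}|^{-1/2}$ on $G_n$ and vanishes outside $G_{3n}$. If $|g|=4n+1$, then $\pi(g)\xi$ vanishes on $G_n$. By Lemma 2.6(2),
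$$(4n+1)\max_a\|\pi(a)\xi-\xi\|\ge\|\pi(g)\xi-\xi\|\ge(|G_n|/|G_{2n}|)^{1/2}\ge c.\qquad\square$$

We now go beyond polynomial growth. Let $\Gamma$ be a finitely generated nilpotent group and let $\varphi$ be an automorphism of $\Gamma$. Define
$$S(\Gamma,\varphi)=\{vt^j:v\in\Gamma,\ j\ge0\}\subset\Gamma\rtimes_\varphi\mathbb Z,\qquad tvt^{-1}=\varphi(v).$$
It is generated by $t$ and a finite symmetric generating set $A_0$ of $\Gamma$. It is cancellative and amenable. Indeed, for large $J$, the sets $\{t^jv:0\le j<J,\ v\in P\}$ are left Følner sets once $P\subset\Gamma$ is sufficiently left invariant. The sets $\{vt^j\}$ give right Følner sets in the same way. By the *eigenvalues of $\varphi$* we mean those of the induced map on $(\Gamma/[\Gamma,\Gamma])\otimes\mathbb C$.

We use two classical facts [20, 22].

* A polycyclic group has a subgroup of finite index whose commutator subgroup is nilpotent.
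* Suppose that a polycyclic group has a nilpotent normal subgroup $\Gamma$ with abelian quotient. If all its elements act on $\Gamma$ with eigenvalues of modulus one, then the group is virtually nilpotent.

**Theorem 3.3.** *Let $S=S(\Gamma,\varphi)$. If all eigenvalues of $\varphi$ have modulus one, then $\varepsilon_S(n)\asymp1/n$. Otherwise*
$$\varepsilon_S(n)\asymp\frac1{\sqrt{n\log n}}\qquad(n\ge2),$$
*and this order is attained by a deterministic method.*

*Proof.* In the first case $\Gamma\rtimes_\varphi\mathbb Z$ is virtually nilpotent, and Corollary 3.2 applies. We treat the second case. Since $\varepsilon_S$ is bounded and nonincreasing, we may assume that $n$ is large.

***Step 1.*** Construction of a method.

Let $p\in F$ with $\|p\|\le1$. Choose $\Lambda\ge2$ so that each $\varphi^{-1}(a)$, $a\in A_0$, is a product of at most $\Lambda$ elements of $A_0$. Put $J=\lfloor\frac14\log_\Lambda n\rfloor$. Let $Rx$ be the $J$th iterate in Lemma 2.3 for the mapping $T_t$. Then $R$ is nonexpansive and fixes $p$. So $B=I-R$ satisfies
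$$Bp=0,\qquad \langle Bx-Bx',x-x'\rangle\ge\tfrac12\|Bx-Bx'\|^2.\tag{11}$$

For $a\in A_0$, the mapping $T_a$ is a bijective isometry. Hence $T_ax=p+U_a(x-p)$ with $U_a$ orthogonal, and $U_a^*z=T_{a^{-1}}z-T_{a^{-1}}0$. Define $Dx=((U_a-I)x)_{a\in A_0}$, so that $D(x-p)=(T_ax-x)_{a\in A_0}$. On $\ell^2\oplus(\ell^2)^{A_0}$ consider
$$\mathcal A(x,\mu)=\big(Bx+D^*\mu,\ -D(x-p)\big).$$
This operator vanishes at $u^*=(p,0)$. It is $1/\gamma$-Lipschitz for a constant $\gamma$ depending only on $|A_0|$, and it can be evaluated with $J+c$ queries. Run the extragradient iteration
$$u_0=0,\qquad v_k=u_k-\gamma\mathcal Au_k,\qquad u_{k+1}=u_k-\gamma\mathcal Av_k\qquad(0\le k<m).$$
Write $v_k=(x_k,\mu_k)$, and let $\bar v=(\bar x,\bar\mu)$ be the mean of the $v_k$. The output is $y=R\bar x$. We can take $m\asymp n/J$ within $n$ queries.

***Step 2.*** Proof that $\operatorname{res}(y)\le c(n\log n)^{-1/2}$.

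Expanding the square and using $\|\mathcal Av_k-\mathcal Au_k\|\le\|\mathcal Au_k\|$ gives the standard inequality [14]
$$2\gamma\langle\mathcal Av_k,v_k-u\rangle\le\|u_k-u\|^2-\|u_{k+1}-u\|^2\qquad\text{for all }u.$$
Take $u=u^*$. By (11),
$$\|u_k-u^*\|\le1,\qquad \|v_k-u^*\|\le2,\qquad \sum_k\|Bx_k\|^2\le1/\gamma.$$
Next take $u=\bar v$. Since $\sum_k\langle\mathcal A\bar v,v_k-\bar v\rangle=0$, (11) gives $\sum_k\|Bx_k-B\bar x\|^2\le9/\gamma$. Together these bounds yield $\|B\bar x\|^2\le c/m$. By Lemma 2.3,
$$\|T_ty-y\|\le\frac2J\|B\bar x\|\le\frac c{\sqrt{nJ}}.$$

The second component of $u_m$ is $\gamma mD(\bar x-p)$, and it has norm at most $1$. Let $y_j$ be the iterates of Lemma 2.3 starting at $\bar x$, and put $\delta_j=\max_{a\in A_0}\|T_ay_j-y_j\|$. Then $\delta_0\le c/m$. As $T_a$ is affine and $T_aT_t=T_tT_{\varphi^{-1}(a)}$, we have $\delta_j\le\max\{\delta_0,\Lambda\delta_{j-1}\}$. Hence
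$$\delta_J\le c\Lambda^J/m\le c\,n^{-3/4}\log n,$$
which proves the upper bound.

***Step 3.*** Construction of a hard representation.

The product of the eigenvalues is $\pm1$, so one of them, say $\alpha$, has $|\alpha|<1$. Put $\lambda=1/|\alpha|$. Let $\mathbb K=\mathbb R$ if $\alpha$ is real and $\mathbb K=\mathbb C$ otherwise, and put $e=\dim_{\mathbb R}\mathbb K$. There is a nonzero homomorphism $\chi:\Gamma\to\mathbb K$ with $\chi\circ\varphi=\alpha\chi$. The numbers $\chi(a)$, $a\in A_0$, span $\mathbb K$ over $\mathbb R$. We scale $\chi$ so that $|\chi(a)|\le1/\lambda$ on $A_0$.

For $j\in\mathbb Z$, let $I_j=\{z\in\mathbb K:\lambda^j\le|z|<\lambda^{j+1}\}$. Let $\|\cdot\|_j$ be the $L^2$-norm on $I_j$ for the measure $dz/|z|^e$, normalized to mass one. Put $\varpi_j=\min\{1,\lambda^{-2j}\}$. Let $\mathcal H$ be the real Hilbert space of complex functions with $\|\xi\|^2=\sum_j\varpi_j\|\xi\|_j^2<\infty$. Define
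$$(\pi(v)\xi)(z)=\exp\big(i\operatorname{Re}(z\chi(v))\big)\,\xi(z)\quad(v\in\Gamma),\qquad (\pi(t)\xi)(z)=\xi(\alpha z).$$
We have $\|\pi(t)\xi\|_j=\|\xi\|_{j-1}$, and the weights are nonincreasing. Also $\pi(t)\pi(v)=\pi(\varphi(v))\pi(t)$. So $\pi$ is a representation of $S$ by contractions. Let $f$ equal $\beta>0$ on $\bigcup_{j\ge-2n-1}I_j$ and $0$ elsewhere, with $\beta$ chosen so that $\|f\|=1$. Then $\beta\asymp n^{-1/2}$.

***Step 4.*** Proof that $\varepsilon_S(n)\ge c(n\log n)^{-1/2}$.

Let $\xi\in\operatorname{aff}\{\pi(s)f:s\in S_n\}$, and write $\max_{a\in A}\|\pi(a)\xi-\xi\|=\beta\delta$. If $vt^k\in S_n$, then $k\le n$. Moreover, $v$ is a product of at most $n$ elements $\varphi^{k'}(a)$ with $k'\ge0$, so $|\chi(v)|\le n$. Therefore $\xi=\beta P$ on $\bigcup_{j\ge-n-1}I_j$, where $P$ is a trigonometric polynomial on $\mathbb K$ with frequencies of modulus at most $n$ and with $P(0)=1$.

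Put $p_j=\|P\|_j$. On $I_0$, the function $\sum_{a\in A_0}|\exp(i\operatorname{Re}(z\chi(a)))-1|^2$ is bounded away from zero. Hence $p_0\le c\delta$. The generator $t$ gives
$$\sum_{j\ge-n}\varpi_j|p_j-p_{j-1}|^2\le\delta^2.$$
Summing differences, we obtain
$$p_j\le c\delta\sqrt{1+|j|}\quad(-n\le j\le0),\qquad p_j\le c\delta\lambda^j\quad(j\ge0).\tag{12}$$

Take a Schwartz function $\psi$ on $\mathbb K$ whose Fourier transform equals $1$ on the unit ball, and put $\psi_n(z)=n^e\psi(nz)$. Then $P=P*\psi_n$. Let $P^*=\max_{|z|\le\lambda^{-n}}|P(z)|\ge1$. For large $n$ and $|z_0|\le\lambda^{-n}$, we have
$$|\psi_n(z_0-z)|\le cn^e(1+n|z|)^{-e-2}.$$
Splitting the convolution into $\{|z|<\lambda^{-n}\}$ and the sets $I_j$ gives
$$P^*\le c(n\lambda^{-n})^eP^*+c\sum_{j\ge-n}p_j\min\{n\lambda^j,(n\lambda^j)^{-2}\}.$$
The first term is at most $P^*/2$ for large $n$. The weights in the sum decay geometrically on both sides of $j=-\log_\lambda n$. By (12), the sum is at most $c\delta\sqrt{\log n}$. Thus $\delta\ge c/\sqrt{\log n}$, and Lemma 2.9 completes the proof. □

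**Remark 3.4.** Cancellativity cannot be omitted from Theorem 3.1. The semigroup $S=\langle a,b\mid ab=a^2,\ ba=b^2\rangle$ has linear growth. Let $e_0,\dots,e_{n+1}$ be orthonormal, and define
$$\pi(a)e_j=\pi(b)e_j=e_{j-1}\ \ (j\ge2),\qquad \pi(a)e_1=-\pi(b)e_1=e_0,\qquad \pi(a)e_0=\pi(b)e_0=0.$$
Take $f=(n+1)^{-1/2}\sum_{j\ge1}e_j$. Every $\xi$ admissible in Lemma 2.9 has $e_1$-coordinate $(n+1)^{-1/2}$, so $\|\pi(a)\xi-\pi(b)\xi\|=2(n+1)^{-1/2}$. Together with the bound for (1), this gives $\varepsilon_S(n)\asymp n^{-1/2}$. The same holds for the free semigroup on two generators. We do not know whether every finitely generated amenable semigroup satisfies $\varepsilon_S(n)=o(n^{-1/2})$.

## 4. Applications

### 4.1. A shrinking projection method with the optimal rate

The schemes $W_n$ can replace the generators in (1). Strong convergence is preserved, and only one half-space is added each time the number of evaluations doubles.

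**Theorem 4.1.** *Let $S$ be as in Theorem 3.1, represented by nonexpansive mappings on a closed convex subset $C$ of a Hilbert space, with $F\ne\emptyset$. Take the schemes $W_{2^k}$ independent. For a point $x_0$, put $C_1=C$ and*
$$\begin{cases}x_k=P_{C_k}x_0,\\ y_k=W_{2^k}x_k,\\ C_{k+1}=\{z\in C_k:\|z-y_k\|\le\|z-x_k\|\},\qquad k\ge1.\end{cases}$$
*Then $\{x_k\}$ and $\{y_k\}$ converge strongly to $P_Fx_0$ almost surely. The point $y_k$ is obtained with fewer than $n=2^{k+1}$ evaluations in total, and*
$$\mathbb E\operatorname{res}(y_k)\le4M\operatorname{dist}(x_0,F)/n.$$

*Proof.* Put $p=P_Fx_0$. Each $W_{2^k}$ is nonexpansive and fixes $F$ pointwise. So each $C_k$ is closed and convex and contains $F$. Therefore
$$\|x_k-x_0\|^2+\|x_k-p\|^2\le\|p-x_0\|^2.$$
Theorem 3.1, applied conditionally on $x_k$, gives the residual estimate. The estimates are summable, so $\operatorname{res}(y_k)\to0$ almost surely.

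For $m>k$ we have $\|x_m-x_k\|^2\le\|x_m-x_0\|^2-\|x_k-x_0\|^2$. Hence $\{x_k\}$ converges to some $z$ with $\|z-x_0\|\le\|p-x_0\|$. Since $\|x_{k+1}-y_k\|\le\|x_{k+1}-x_k\|$, also $y_k\to z$. Thus $z\in F$ almost surely, and so $z=p$. □

### 4.2. Approximate common fixed points on unbounded sets

Theorem 3.1 assumes neither a fixed point nor a bounded orbit. It therefore relates the least residual to the growth of orbits. For affine isometric actions of groups, results of this kind appear in [6].

**Theorem 4.2.** *In the setting of Theorem 3.1, for every $x\in C$,*
$$\frac12\limsup_{n\to\infty}\frac{D_n(x)}n\le\inf_{y\in C}\operatorname{res}(y)\le M\liminf_{n\to\infty}\frac{D_n(x)}n.$$
*In particular, the generators have a common approximate fixed point sequence if and only if $D_n(x)=o(n)$.*

*Proof.* The second inequality follows from (2). For $s\in S_n$ and $y\in C$ we have $\|T_sx-y\|\le\|x-y\|+n\operatorname{res}(y)$, which gives the first. □

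### 4.3. Semigroups in polycyclic groups

Among polycyclic groups, the optimal rates of amenable subsemigroups characterize polynomial growth.

**Theorem 4.3.** *Let $G$ be a polycyclic group. If $G$ is virtually nilpotent, then $\varepsilon_S(n)=O(1/n)$ for every finitely generated subsemigroup $S$ of $G$. Otherwise $G$ contains a finitely generated amenable subsemigroup $S$ with $\varepsilon_S(n)\asymp(n\log n)^{-1/2}$.*

*Proof.* In the first case, $S$ is cancellative and of polynomial growth, so Theorem 3.1 applies. In the second case, take a subgroup $G'$ of finite index such that $\Gamma=[G',G']$ is nilpotent. Since $G'$ is not virtually nilpotent, some $t\in G'$ induces an automorphism $\varphi$ of $\Gamma$ with an eigenvalue off the unit circle. No positive power of $t$ lies in $\Gamma$, because inner automorphisms act trivially on $\Gamma/[\Gamma,\Gamma]$. Hence $\{vt^j:v\in\Gamma,\ j\ge0\}$ is isomorphic to $S(\Gamma,\varphi)$, and Theorem 3.3 applies. □
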